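# THE UNWEIGHTED A-OPTIMAL SUBSAMPLING IN PENALIZED SPLINE SINGLE INDEX MODELS: REFLECTION AND A FOURTH-ROOT LIMIT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two devices improve a subsampling estimator in a single index model: sampling in proportion to the absolute residuals, and dropping the inverse probability weights. We determine what happens when both are used. We consider a correctly specified penalized spline model of fixed dimension, i.i.d. errors with all moments, a consistent pilot estimator, subsample size $r=o(n)$ and a penalty parameter $O(r^{-1/2})$. To first order, the unweighted estimator is the mirror image of the pilot in the true parameter, plus sampling noise. It therefore keeps the whole error of the pilot. The midpoint of the two is asymptotically normal at the rate $r^{-1/2}$ if the pilot error is $o(r^{-1/4})$. Under normal errors its covariance is at most $\pi/4$ times that of the weighted A-optimal estimator.

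Our main result concerns repeated subsampling, in which each estimate becomes the next pilot. Assume a stability condition and an error density that is positive and continuous at its center. After $k$ rounds, with $k/\sqrt r\to\infty$ and $k$ at most polynomial in $r$, the error has exact order $r^{-1/4}$ and a non-normal limit. If the errors are symmetric and the covariate factor of the sampling probabilities is computed only once, stability is automatic. The limiting density is then the exponential of an explicit quartic polynomial that contains the intrinsic curvature of the model.

***Keywords*** A-optimality · Big data · Diffusion approximation · Penalized spline · Single index model · Unweighted estimator

## 1 Introduction

A single index model (SIM) expresses the mean response as an unknown function of one linear combination of the covariates. Yu and Ruppert (2002) fitted this function by a penalized spline. The fit is expensive for massive data, and Smithson, Li and Peng (2024) proposed computing it from an A-optimal subsample.

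They found two separate sources of efficiency. First, the best sampling distribution for the inverse probability weighted estimator is proportional to the absolute residual times a covariate factor. Second, the unweighted estimator is more efficient than the weighted one, provided that the sampling distribution does not depend on the errors (their Theorem 5.1). Their Remark 8 accordingly pairs the unweighted estimator with a residual-free distribution. We ask what the unweighted estimator does under the residual-based distribution, and whether refreshing the residuals and subsampling again improves it.

Unweighted estimators under response-free sampling were studied by Ma, *et al.* (2015) and Wang, Wang and Xiong (2024). For response-dependent sampling in logistic regression, Fithian and Hastie (2014) corrected the unweighted estimator by adding the pilot. Wang (2019) carried this correction over to the optimal probabilities of Wang, Zhu and Ma (2018). Wang and Kim (2022) extended it to a sampled conditional likelihood, which requires a parametric law for the response. The recent second-order theory of Wang and Xi (2026) and the single index procedure of Wang, Jiang and Yu (2026) both use inverse probability weights. Here the error law is unspecified and there are no weights.

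In a linear model with an infinite subsample, our procedure is iteratively reweighted least squares for the $\ell_3$ loss. For the $\ell_s$ loss that algorithm has the local multiplier $2-s$, so it is locally contracting for $1<s<3$, and the step size $1/(s-1)$ turns it into Newton's method. See Kahng (1972), Wolfe (1979), Osborne (1985) and Adil, *et al.* (2019). The reflection and the midpoint below are statistical counterparts of these classical facts. A-optimal sampling lands exactly on the boundary $s=3$, where linearization does not decide the behavior of the iteration. Our main theorem treats this boundary in the presence of sampling noise, curvature, skewness and a penalty.

Quartic laws are known in other critical systems. They occur in the Curie–Weiss model (Ellis and Newman, 1978) and were described for one-dimensional noisy period-doubling maps by Noble, *et al.* (2017). Related scalings for stochastic gradient descent were discussed by Chen, *et al.* (2022). We know of no earlier occurrence for a subsampling estimator.

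## 2 Overview of the Unweighted Residual-Based Approach

The covariates $x_i\in\mathbb R^p$ are nonrandom, and

$$y_i=f(x_i,\theta_0)+\epsilon_i,\qquad f(x,\theta)=\delta^tB(\beta(\phi)^tx),\qquad \beta(\phi)=\frac{(1,\phi^t)^t}{\sqrt{1+\|\phi\|^2}},\tag{2.1}$$

for $i=1,\dots,n$. Here $B$ is a basis of $d$ cubic splines with fixed simple knots, and $\theta=(\phi^t,\delta^t)^t\in\Theta\subset\mathbb R^{p+d-1}$. Write $f_i(\theta)=f(x_i,\theta)$ and $e_i(\theta)=y_i-f_i(\theta)$. A prime denotes a column gradient and two dots a Hessian. Derivatives of $f$ and of the penalty $P$ are evaluated at $\theta_0$ when no argument is shown.

The residual-based A-optimal distribution at a working value $\theta$ has the form

$$\pi_i(\theta)\propto\alpha_n(x_i,\theta)\,|e_i(\theta)|,\qquad \frac1n\sum_{i=1}^n\alpha_n(x_i,\theta)=1.\tag{2.2}$$

With the Gauss–Newton form of the Hessian, the *covariate factor* is

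$$\alpha_n(x,\theta)\propto\|H_n(\theta)^{-1}f'(x,\theta)\|,\qquad H_n(\theta)=\frac1n\sum_{i=1}^nf_i'(\theta)^{\otimes2}.\tag{2.3}$$

We allow general factors. We call the factor *frozen* if it does not depend on $\theta$, as when (2.3) is evaluated once at the pilot.

**Algorithm 1** (one round, from $\theta$ to $\theta^+$)

1. Draw $r$ observations with replacement using $\pi(\theta)$, without truncation. Denote their residual functions by $e_1^*,\dots,e_r^*$.
2. Return a measurable global minimizer $\theta^+$ over $\Theta$ of
$$Q^*(\vartheta)=\frac1r\sum_{j=1}^re_j^*(\vartheta)^2+\lambda P(\vartheta).$$

Set $\theta^{(k+1)}=(\theta^{(k)})^+$, with fresh draws in each round. The pilot $\theta^{(0)}$ comes from a presample that is excluded from the $n$ observations. We condition on it and treat it as nonrandom.

Section 3 treats one round and the midpoint correction. Section 4 contains the limit theorem for many rounds. Section 5 compares efficiencies, and Section 6 gives the proofs. The dimensions $p$ and $d$ are fixed throughout, and $\lambda\ge0$ is nonrandom.

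## 3 The Reflection and the Midpoint Estimator

We use the following assumptions.

**A1** The $x_i$ lie in a compact set $\mathcal X$, and their empirical distribution converges weakly to $F$. The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The functions $f,f',\ddot f$ are continuous on $\mathcal X\times\Theta$. The Hessians $\ddot f$ and $\ddot P$ are Lipschitz in $\theta$, uniformly in $x$.

**A2** On a closed ball $\mathbb N_0\subset\Theta$ about $\theta_0$, the factor $\alpha_n\ge0$ and its gradient $\alpha_n'$ are bounded and Lipschitz in $\theta$, uniformly in $n$ and $x$. At $\theta_0$ they converge uniformly on $\mathcal X$ to continuous functions $\alpha$ and $\alpha'$. With $d\nu=\alpha\,dF$, the matrix $M=\int f'^{\otimes2}d\nu$ is positive definite, and $\int\{f(x,\theta)-f(x,\theta_0)\}^2d\nu>0$ for $\theta\ne\theta_0$.

**A3** The errors are i.i.d. and nondegenerate, $\mu_m=\mathrm E|\epsilon|^m<\infty$ for all $m$, and $\mathrm E(\epsilon|\epsilon|)=0$.

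**A4** As $n\to\infty$, we have $r\to\infty$, $r/n\to0$, $\sqrt r\lambda\to\ell\in[0,\infty)$ and $\theta^{(0)}\to\theta_0$.

**Remark 1** Cubic splines have the smoothness required in (A1). They also span the constants, so $f'$ never vanishes. Hence (2.3), frozen or not, satisfies (A2) whenever the last two conditions of (A2) hold with $F$ in place of $\nu$.

The centering in (A3) only fixes the intercept of the link and does not affect the index. It agrees with centering at the mean when the errors are symmetric. Otherwise a least squares pilot should be shifted by the constant $c$ that solves $\sum(e_i-c)|e_i-c|=0$ on the presample.

Put $\sigma_*^2=\mu_3/\mu_1$. Every weak limit below holds conditionally on the data, in probability, and hence also unconditionally.

**Theorem 1** *(Reflection) Assume (A1)–(A4).*

*(i) With $Z_n\Rightarrow N(-\frac\ell2M^{-1}P',\ \sigma_*^2M^{-1})$,*
$$\theta^{(1)}-\theta_0=-(\theta^{(0)}-\theta_0)+r^{-1/2}Z_n+O_P(\|\theta^{(0)}-\theta_0\|^2)+o_P(r^{-1/2}).\tag{3.1}$$

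*(ii) If $\theta^{(0)}-\theta_0=o(r^{-1/4})$, the midpoint $\bar\theta=(\theta^{(0)}+\theta^{(1)})/2$ satisfies*
$$\sqrt r(\bar\theta-\theta_0)\Rightarrow N\Big(-\frac\ell4M^{-1}P',\ \frac{\sigma_*^2}4M^{-1}\Big).\tag{3.2}$$

*(iii) With no rate assumed for the pilot, (3.2) holds for the result of $k$ successive steps $\theta\mapsto(\theta+\theta^+)/2$, provided that $1+\log_2\log r\le k\le r^\eta$ for some fixed $\eta$.*

**Remark 2** If $\sqrt r\|\theta^{(0)}-\theta_0\|\to\infty$, then (3.1) gives $\|\theta^{(1)}-\theta_0\|/\|\theta^{(0)}-\theta_0\|\to1$ in probability. The subsample then brings no gain in accuracy. This is compatible with Theorem 2 of Smithson, Li and Peng (2024), which centers the estimator at the minimizer of the conditional expectation of $Q^*$. That center is displaced by the error of the pilot.

**Remark 3** The reflection comes from an exact symmetry. Hold the index fixed, so that $f_i(\theta)=B_i^t\theta$ with a design of full rank. Take $\lambda=0$ and a frozen positive factor $\alpha_i$. With an infinite subsample, $\theta^+$ solves
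$$\sum_i\alpha_i|e_i(\theta)|\,e_i(\theta^+)B_i=0.$$
If $e_i(\theta)e_i(\theta^+)>0$ for all $i$, this equation is symmetric in $\theta$ and $\theta^+$, so $(\theta^+)^+=\theta$. Any net motion over two rounds must then come from residuals that change sign.

## 4 Repeated Subsampling and the Fourth-Root Law

### 4.1 The Limiting Diffusion

**A5** The errors have a density near $0$ that is continuous at $0$, with value $\varphi_0>0$.

Let
$$\gamma=\varphi_0/\mu_1,\qquad \kappa=-\mathrm E(\operatorname{sgn}\epsilon)/\mu_1.$$
For $v\in\mathbb R^{p+d-1}$, define three functions of $x$:
$$T_v=v^tf',\qquad N_v=v^t\ddot fv-\kappa T_v^2-\mathbf c_v^tf',\qquad \omega_v=v^t\alpha'-\kappa\alpha\Big(T_v+\int T_v\,d\nu\Big).$$
The vector $\mathbf c_v$ is determined by $\int N_vf'\,d\nu=0$, and it is quadratic in $v$. Let $J$ be the symmetric matrix with $v^tJv=v^t\ddot Pv-\mathbf c_v^tP'$. Set

$$U_4(v)=\frac\gamma3\int T_v^4\,d\nu+\frac14\int N_v^2\,d\nu,\qquad U(v)=U_4(v)+\frac\ell4v^tJv,\tag{4.1}$$

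$$K(v)=\int\omega_v\Big(N_v-\frac\ell2f'^tM^{-1}P'\Big)f'\,dF,\qquad b(v)=M^{-1}\{U'(v)-K(v)\}.\tag{4.2}$$

The field $b$ is an odd cubic polynomial. With $W$ a standard Brownian motion, consider

$$dV(t)=-b(V(t))\,dt+\sigma_*M^{-1/2}dW(t).\tag{4.3}$$

The stability condition says that the cubic part of the drift points inward.

**A6** $4U_4(v)>\int\omega_vN_vT_v\,dF$ for every $v\ne0$.

**Theorem 2** *(The Fourth-Root Law) Assume (A1)–(A6), and let $1\le k=k_n\le r^\eta$ for some fixed $\eta$.*

*(i) $\|\theta^{(k)}-\theta_0\|=O_P(r^{-1/4}+k^{-1/2})$.*

*(ii) If $r^{1/4}(\theta^{(0)}-\theta_0)\to v_0$, then the process*
$$t\mapsto(-1)^{\lfloor t\sqrt r\rfloor}\,r^{1/4}\big(\theta^{(\lfloor t\sqrt r\rfloor)}-\theta_0\big)$$
*converges weakly on bounded time intervals to the solution of (4.3) with $V(0)=v_0$.*

*(iii) The diffusion has a unique invariant law $\Pi$. If $k/\sqrt r\to\infty$, then*
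$$r^{1/4}(\theta^{(k)}-\theta_0)\Rightarrow\Pi.\tag{4.4}$$
*The law $\Pi$ is symmetric and absolutely continuous, and $\int\exp(c\|v\|^4)\,d\Pi<\infty$ for some $c>0$. In particular, no nonzero linear combination of its coordinates is normal.*

*(iv) If $K=0$, then $\Pi$ has a density proportional to $\exp\{-2U(v)/\sigma_*^2\}$.*

The limit (4.4) is the same for every consistent pilot, including $\theta^{(0)}=\theta_0$. Repetition therefore slowly improves a poor pilot and spoils a good one. By the delta method, the index estimator $\beta(\phi^{(k)})$ also has an error of exact order $r^{-1/4}$ in case (iii).

### 4.2 Examples

**Example 1** *(Symmetric errors, frozen factor)* Here $\kappa=0$ and $\omega_v=0$. Thus (A6) holds automatically and (iv) applies. For $N(0,\sigma^2)$ errors and $\ell=0$, we have $\gamma=1/(2\sigma^2)$ and $\sigma_*^2=2\sigma^2$. The limiting density is then proportional to

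$$\exp\Big\{-\frac1{6\sigma^4}\int(v^tf')^4\,d\nu-\frac1{4\sigma^2}\int N_v^2\,d\nu\Big\}.\tag{4.5}$$

The first term comes from residuals that change sign. In the second, $N_v$ is the normal component of the acceleration of the model surface in $L^2(\nu)$. It measures the intrinsic curvature in the sense of Bates and Watts (1980). Curvature usually affects only the higher-order terms of a least squares estimator, but here it enters the leading limit.

**Example 2** *(Skewed errors, frozen factor)* Since $\int N_vT_v\,d\nu=0$,
$$\int\omega_vN_vT_v\,dF=-\kappa\int N_vT_v^2\,d\nu\le\int N_v^2\,d\nu+\frac{\kappa^2}4\int T_v^4\,d\nu.$$
So (A6) holds, whatever the link and the design, if $3(\mathrm E\operatorname{sgn}\epsilon)^2<16\varphi_0\mu_1$.

**Example 3** *(Symmetric errors, factor recomputed in each round)* The right side of (A6) is at most $C\|v\|^4$ and the left side is at least $c\gamma\|v\|^4$, with constants that do not depend on the error law. Multiplying the errors by $\sigma$ multiplies $\gamma$ by $\sigma^{-2}$. Hence (A6) holds for all sufficiently small noise levels.

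**Remark 4** Theorem 2 concerns consistent pilots and polynomially many rounds. It makes no assertion about the stationary law of the chain on all of $\Theta$, or about models that violate (A6).

## 5 The Efficiency Comparison

Let the errors be symmetric, let $\ell=0$, and let $\alpha$ be bounded away from zero. Put
$$H=\int f'^{\otimes2}dF,\qquad \Sigma=H^{-1}\Big(\int\alpha^{-1}f'^{\otimes2}dF\Big)H^{-1}.$$
Evaluate the covariance formulas (4.1) and (4.7) of Smithson, Li and Peng (2024) at $\theta_0$ and apply the law of large numbers. This gives three entries of the following table of limiting covariances. The midpoint entry is (3.2).

| | $\pi_i\propto\alpha(x_i)$ | $\pi_i\propto\alpha(x_i)\lvert e_i\rvert$ |
|---|---|---|
| Weighted | $\mu_2\Sigma$ | $V_{\rm w}=\mu_1^2\Sigma$ |
| Unweighted | $V_{\rm u}=\mu_2M^{-1}$ | $V_{\rm mid}=\frac{\mu_3}{4\mu_1}M^{-1}$ (midpoint) |

**Theorem 3** *In this setting, and in the Loewner order,*
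$$V_{\rm mid}\le\frac{\mu_3}{4\mu_1^3}V_{\rm w},\qquad V_{\rm mid}=\frac{\mu_3}{4\mu_1\mu_2}V_{\rm u}.$$
*For normal errors the two constants are $\pi/4$ and $1/2$. For every symmetric log-concave error density, $V_{\rm mid}\le\frac34V_{\rm u}$.*

**Remark 5** For Laplace errors the first constant is $3/2$, and the weighted estimator can be the better one. For normal errors the sampled errors have variance $2\sigma^2$, so the sampled conditional likelihood of Wang and Kim (2022) has information $2M/\sigma^2$. The midpoint attains the corresponding bound, while (3.2) holds for every error law in (A3).

## 6 Proofs

Let $h=r^{-1/4}$ and $\tau=r^{-2/5}$. We shall repeatedly use
$$h^2\le\tau=o(h),\qquad\tau^2=o(h^3),\qquad\lambda=O(h^2),\qquad n^{-1/2}=o(h^2).$$
The positive constants $c$ and $C$ may change from line to line. Write
$$a_i(\theta)=\alpha_n(x_i,\theta)/n,\quad a_i=a_i(\theta_0),\quad u_i(\theta)=f_i(\theta)-f_i(\theta_0),\quad M_n=\sum_ia_if_i'^{\otimes2}.$$
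Then $M_n\to M$.

### 6.1 Preliminaries

Let $A(u)=\mathrm E|\epsilon-u|$ and $D(u)=\mathrm E(\epsilon|\epsilon-u|)$. For $\epsilon\ne0$,
$$|\epsilon-u|=|\epsilon|-u\operatorname{sgn}\epsilon+2|\epsilon-u|\,\mathbf 1[\epsilon\text{ lies between }0\text{ and }u].$$
This identity, the triangle inequality and (A3) give

$$\inf_uA(u)>0,\quad|A(u)-\mu_1|\le|u|,\quad|D(u)|\le\mu_1|u|,\quad|D(u)+\mu_1u|\le2u^2.\tag{6.1}$$

Under (A5), integrating the identity gives

$$A(u)=\mu_1(1+\kappa u+\gamma u^2)+o(u^2),\qquad D(u)=\mu_1(-u+\gamma u^3/3)+o(u^3).\tag{6.2}$$

We need a standard maximal inequality. Let $X_1,\dots,X_N$ be independent centered random functions on a compact convex subset of $\mathbb R^q$, with Lipschitz constants $L_j$. For $m>\max(q,2)$,

$$\Big(\mathrm E\sup_{\|t-t_0\|\le\varrho}\Big\|\sum_j\{X_j(t)-X_j(t_0)\}\Big\|^m\Big)^{1/m}\le C_{m,q}\,\varrho\sqrt N\max_j(\mathrm EL_j^m)^{1/m}.\tag{6.3}$$

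It follows from the Marcinkiewicz–Zygmund inequality for the increments and Theorem 2.2.4 of van der Vaart and Wellner (1996).

Define
$$S_n(\theta)=\sum_ia_i(\theta)|e_i(\theta)|,\qquad G_n(\vartheta,\theta)=\sum_ia_i(\theta)|e_i(\theta)|\,e_i(\vartheta)f_i'(\vartheta),$$
and let $\zeta_n=G_n(\theta_0,\theta_0)$, which has mean zero. The expectations of $S_n$ and $G_n$ are
$$S(\theta)=\sum_ia_i(\theta)A(u_i(\theta)),$$
$$G(\vartheta,\theta)=\sum_ia_i(\theta)\{D(u_i(\theta))-A(u_i(\theta))u_i(\vartheta)\}f_i'(\vartheta).$$

**Lemma 1** *Uniformly in $\vartheta\in\Theta$ and $\theta\in\mathbb N_0$,*
$$|S_n-S|+\|G_n-G\|=o_P(h^2),$$
$$\|G_n-G-\zeta_n\|=o_P(1)\,(h+\|\theta-\theta_0\|+\|\vartheta-\theta_0\|)^3.$$
*Moreover, $n^{-1}\sum_i|\epsilon_i|^m\to\mu_m$ for each $m$, and $\sum_ia_i|\epsilon_i|^3f_i'^{\otimes2}\to\mu_3M$, in probability.*

*Proof.* The summands of $S_n$ and $G_n$, and their Lipschitz constants, are bounded by $C(1+|\epsilon_i|)^2/n$. By (6.3), the first quantity is $O_P(n^{-1/2})$.

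For the second, the supremum of $\|G_n-G-\zeta_n\|$ over $\|\theta-\theta_0\|+\|\vartheta-\theta_0\|\le2^jh$ has expectation at most $C2^jhn^{-1/2}$. Divide by $(2^{j-1}h)^3$ and sum over $j\ge0$. The result is $O(\sqrt{r/n})=o(1)$. The last two limits follow from Chebyshev's inequality. □

Every subsequence has a further subsequence along which all conclusions of Lemma 1 hold almost surely. It therefore suffices to fix a data sequence for which they hold deterministically. We do so from now on, and write $\mathrm P^*$ and $\mathrm E^*$ for the randomness of the subsampling. By (6.1), $S_n\ge c$ and $\pi_i(\theta)\le C(1+|\epsilon_i|)/n$ on $\mathbb N_0$. So every moment of a sampled error is bounded.

For a round started at $\theta\in\mathbb N_0$, let $R(\vartheta)$ be the subsample average of $e_i(\vartheta)f_i'(\vartheta)$ minus its conditional mean. Then

$$-\tfrac12Q^{*\prime}(\vartheta)=G_n(\vartheta,\theta)/S_n(\theta)+R(\vartheta)-\tfrac\lambda2P'(\vartheta).\tag{6.4}$$

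Call the round *good* if $R$ and its Jacobian have norm at most $\tau$ throughout $\Theta$. By (6.3) and Markov's inequality, for every large $m$,

$$\mathrm P^*(\text{the round is not good})\le C_m(\tau\sqrt r)^{-m}=C_mr^{-m/10}.\tag{6.5}$$

The fourth moment of $\sqrt rR(\vartheta)$ is bounded. As $n\to\infty$ and $\theta,\vartheta\to\theta_0$, Lemma 1 also gives

$$\operatorname{Cov}^*(\sqrt rR(\vartheta))=\sum_i\pi_i(\theta)e_i(\vartheta)^2f_i'(\vartheta)^{\otimes2}-(G_n/S_n)^{\otimes2}\to\sigma_*^2M.\tag{6.6}$$

### 6.2 Proof of Theorem 1

**Lemma 2** *Write $\Delta=\theta-\theta_0$ and $\Delta^+=\theta^+-\theta_0$. If $\|\Delta\|$ is below a fixed small constant, $n$ is large and the round is good, then $\theta^+$ is interior to $\Theta$, $\|\Delta^+\|\le C(\|\Delta\|+\tau)$, and*
$$\big\|M_n(\Delta+\Delta^+)-R(\theta_0)+\tfrac\lambda2P'\big\|\le C\|\Delta\|^2+o(h^2).\tag{6.7}$$

*Proof.* We first claim that $\sum_ia_i(\theta)u_i(\vartheta)^2\ge c\|\vartheta-\theta_0\|^2$ on $\Theta$. For $\theta=\theta_0$, this follows from $M>0$ when $\vartheta$ is near $\theta_0$, and from identifiability and uniform convergence elsewhere. Replacing $a_i$ by $a_i(\theta)$ changes the sum by at most $C\|\Delta\|\|\vartheta-\theta_0\|^2$, which proves the claim.

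The vector $-2G$ is the gradient in $\vartheta$ of
$$\mathcal Q(\vartheta)=\sum_ia_i(\theta)\{A(u_i(\theta))u_i(\vartheta)^2-2D(u_i(\theta))u_i(\vartheta)\}.$$
Integrate (6.4) along the segment from $\theta_0$ to $\theta^+$. By the claim and (6.1),
$$0\ge S_n\{Q^*(\theta^+)-Q^*(\theta_0)\}\ge\mathcal Q(\theta^+)-C\tau\|\Delta^+\|\ge c\|\Delta^+\|^2-C(\|\Delta\|+\tau)\|\Delta^+\|.$$
This bounds $\Delta^+$. Hence $\theta^+$ is interior, and (6.4) vanishes there.

Put $t=\|\Delta\|+\tau$. By (6.1), Lemma 1 and goodness,
$$G_n(\theta^+,\theta)=-\mu_1M_n(\Delta+\Delta^+)+O(t^2)+o(h^2),$$
$$S_n=\mu_1+O(t),\qquad R(\theta^+)=R(\theta_0)+O(\tau t).$$
Substituting these in (6.4) proves (6.7). □

Take $Z_n=\sqrt rM_n^{-1}\{R(\theta_0)-\frac\lambda2P'\}$. Part (i) follows from (6.5)–(6.7) and Lyapunov's central limit theorem. Part (ii) follows from (i).

For (iii), let $t_j$ be the norm of the error after $j$ midpoint steps. On good rounds, (6.7) gives $t_{j+1}\le C\max(t_j^2,\tau)$. For large $n$, induction yields
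$$Ct_j\le\max\{(Ct_0)^{2^j},C^2\tau\}.$$
In particular, Lemma 2 remains applicable. By (6.5), all $k$ rounds are good with probability tending to one. Since $t_0\to0$ and $2^{k-1}\ge\log r$, we obtain $t_{k-1}=O(\tau)=o(h)$. Part (ii) holds along every sequence of such starting points, so it applies to the last step conditionally on the earlier ones. □

### 6.3 The Third-Order Expansion of One Round

We choose coordinates in which a round has no quadratic term. Put
$$w_i(\theta)=\kappa^{-1}\log\{1+\kappa u_i(\theta)\},\qquad z(\theta)=M_n^{-1}\sum_ia_if_i'\,w_i(\theta),$$
with $w_i=u_i$ if $\kappa=0$. The map $z$ has identity Jacobian at $\theta_0$, and its second derivative is bounded and Lipschitz near $\theta_0$, uniformly in $n$. It therefore has an inverse $\theta(z)$ with the same properties on a fixed neighborhood of $0$. We regard $u_i$, $w_i$ and $P$ as functions of $z$, and write $\nabla$ for the gradient in $z$.

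Let $\rho=h+\|z\|$. In this subsection, $o(\rho^j)$ denotes a term that, for each $\varepsilon>0$, is at most $\varepsilon\rho^j$ whenever $\|z\|\le t(\varepsilon)$ and $n\ge n(\varepsilon)$. This bound is uniform in $i$ and over good rounds.

Write $w_i=f_i'^tz+g_i(z)$. The definition of $z$ gives the exact identities

$$\sum_ia_if_i'g_i(z)=0,\qquad\sum_ia_i\nabla g_i(z)f_i'^t=0.\tag{6.8}$$

Taylor's formula gives $\theta(z)=\theta_0+z-\frac12\mathbf c_z+o(\rho^2)$, and

$$g_i(z)=\tfrac12N_z(x_i)+o(\rho^2),\quad\nabla g_i(z)=\tfrac12\nabla N_z(x_i)+o(\rho),\quad\nabla P(z)=P'+Jz+o(\rho).\tag{6.9}$$

Finally, set $z_n^\circ=\frac12M_n^{-1}(\zeta_n/\mu_1-\frac\lambda2P')$, which is $O(h^2)$.

**Lemma 3** *Assume (A1)–(A5). On a good round started at $\theta(z)$, the new coordinate $z^+=z(\theta^+)$ satisfies*
$$z^++z=2z_n^\circ+h^3b(z/h)+h^2\xi+o(\rho^3).\tag{6.10}$$
*The vector $\xi$ is defined on all rounds, good or not, and*
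$$\mathrm E^*\xi=0,\qquad\operatorname{Cov}^*\xi=\sigma_*^2M^{-1}+o(1),\qquad\mathrm E^*\|\xi\|^4\le C.$$
*On a good round, $\|h^2\xi\|\le C\tau$.*

*Proof.* Let $s=z+z^+$. By Lemma 2, $\|z^+\|\le C\rho$ and $\|s\|\le C(\rho^2+\tau)$. Consequently

$$\|s\|=o(\rho),\qquad(\rho^2+\tau)^2=o(\rho^3).\tag{6.11}$$

*Step 1: the first-order condition.* Let $Y(z)=I+O(\rho)$ be the transposed Jacobian of $\theta(z)$. Set (6.4) equal to zero at $\theta^+$ and multiply by $Y(z^+)$. We have $G=O(\rho)$ and $\zeta_n=o(h^2)$. Also, replacing $z^+$ by $-z$ in $Y(z^+)R(\theta(z^+))$ costs $O(\tau\|s\|)$. Lemma 1, (6.9) and (6.11) therefore give

$$-\frac{Y(z^+)G(\theta^+,\theta)}{S(\theta)}=2M_nz_n^\circ+\frac\lambda2Jz+Y(-z)R(\theta(-z))+o(\rho^3).\tag{6.12}$$

*Step 2: the error law.* Let a superscript $+$ denote evaluation at $z^+$. The left side of (6.12) equals
$$S^{-1}\sum_ia_i(\theta)\{A(u_i)u_i^+-D(u_i)\}\nabla u_i^+.$$
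We have $u_i=T_z(x_i)+o(\rho)$ and $u_i^+=-T_z(x_i)+o(\rho)$. So (6.2) yields
$$A(u_i)u_i^+-D(u_i)=\mu_1\big\{u_i+u_i^++\kappa u_iu_i^+-\tfrac43\gamma T_z(x_i)^3\big\}+o(\rho^3).$$

By the choice of $w_i$,
$$u_i+u_i^++\kappa u_iu_i^+=\kappa^{-1}\{e^{\kappa(w_i+w_i^+)}-1\},\qquad\nabla u_i^+=e^{\kappa w_i^+}\nabla w_i^+,$$
with the obvious reading when $\kappa=0$. Since $w_i+w_i^+=O(\rho^2+\tau)$, the product of these two expressions is $e^{-\kappa w_i}(w_i+w_i^+)\nabla w_i^++o(\rho^3)$.

Put $\tilde a_i=\mu_1a_i(\theta)e^{-\kappa w_i}/S(\theta)$. The normalization in (2.2) gives $S=\mu_1\{1+\kappa\int T_z\,d\nu+o(\rho)\}$, and so
$$\tilde a_i=a_i+n^{-1}\{\omega_z(x_i)+o(\rho)\}.$$
The left side of (6.12) is now

$$\sum_i\tilde a_i\,(f_i'^ts+g_i+g_i^+)(f_i'+\nabla g_i^+)-\tfrac43\gamma\int T_z^3f'\,d\nu+o(\rho^3).\tag{6.13}$$

*Step 3: the curvature.* By (6.9) and (6.11),
$$g_i+g_i^+=N_z(x_i)+o(\rho^2),\qquad\nabla g_i^+=-\tfrac12\nabla N_z(x_i)+o(\rho).$$
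Expand the sum in (6.13) into four terms. The first is $\tilde Ms$, where
$$\tilde M=\sum_i\tilde a_if_i'^{\otimes2}=M_n+\int\omega_zf'^{\otimes2}dF+o(\rho).$$
In the next two, (6.8) allows us to replace $\tilde a_i$ by $\tilde a_i-a_i$:
$$\sum_i\tilde a_i(f_i'^ts)\nabla g_i^+=O(\rho^2\|s\|)=o(\rho^3),$$
$$\sum_i\tilde a_i(g_i+g_i^+)f_i'=\int\omega_zN_zf'\,dF+o(\rho^3).$$
The last is
$$\sum_i\tilde a_i(g_i+g_i^+)\nabla g_i^+=-\tfrac12\int N_z\nabla N_z\,d\nu+o(\rho^3).$$
By (4.1), expression (6.13) therefore equals
$$\tilde Ms+\int\omega_zN_zf'\,dF-U_4'(z)+o(\rho^3).$$

*Step 4: solving for $s$.* We have
$$2(M_n-\tilde M)z_n^\circ=\frac\lambda2\Big(\int\omega_zf'^{\otimes2}dF\Big)M^{-1}P'+o(\rho^3).$$
Insert this and $\lambda=(\ell+o(1))h^2$ in (6.12). By (4.1) and (4.2),
$$\tilde M(s-2z_n^\circ)=h^3(U'-K)(z/h)+Y(-z)R(\theta(-z))+o(\rho^3).$$
Since $\tilde M=M+o(1)$, this is (6.10) with $\xi=\sqrt r\,\tilde M^{-1}Y(-z)R(\theta(-z))$. The matrices $\tilde M$ and $Y(-z)$ and the point $\theta(-z)$ do not depend on the new draws. Hence $\xi$ is exactly centered. Its other properties follow from (6.6), the fourth moment bound and the definition of a good round. □

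### 6.4 Proof of Theorem 2

Use the inner product $\langle v,v'\rangle=v^tMv'$ and its norm $|v|$. Let $b_3$ be the cubic part of $b$. By (A6) and homogeneity,

$$\langle v,b_3(v)\rangle\ge c|v|^4,\qquad\langle v,b(v)\rangle\ge c|v|^4-C,\qquad|b(v)|\le C(1+|v|)^3.\tag{6.14}$$

Let $\mathcal G_k$ be the event that the first $k$ rounds are good, and put
$$V_k=(-1)^k\{z(\theta^{(k)})-z_n^\circ\}/h.$$
Recall that $b$ is odd and $z_n^\circ=O(h^2)$. On a good round, Lemma 3 becomes

$$V_{k+1}=V_k-h^2b(V_k)+h\xi_{k+1}+h^2\iota_{k+1},\qquad|\iota_{k+1}|\le\varepsilon(1+|V_k|)^3,\tag{6.15}$$

where the sign $(-1)^{k+1}$ has been absorbed in $\xi_{k+1}$. This holds for large $n$ as long as $h|V_k|\le t_1=t_1(\varepsilon)$. We fix a small $\varepsilon$, and then a small $t_1$.

*Confinement.* Let $y=hV_k$ with $|y|\le t_1$. By (6.14), $|y-b_3(y)|\le|y|-c|y|^3$. On a good round, (6.15) then gives
$$h|V_{k+1}|\le|y|-(c-C\varepsilon)|y|^3+C\tau\le t_1-\tfrac c2t_1^3+C\tau\le t_1.$$
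Since $hV_0\to0$, recursion (6.15) applies until the first round that is not good. By (6.5), no such round occurs among any polynomial number of rounds, with probability tending to one. On $\mathcal G_k$,

$$\theta^{(k)}-\theta_0=(-1)^khV_k+O\big(h^2(1+|V_k|)^2\big).\tag{6.16}$$

*Proof of (i).* Condition on a past in $\mathcal G_k$, and let $X=V_k-h^2b(V_k)+h\xi_{k+1}$. Since $\xi_{k+1}$ is centered,
$$\mathrm E^*|X|^2\le|V_k|^2-2h^2\langle V_k,b(V_k)\rangle+h^4|b(V_k)|^2+Ch^2.$$
Here $h^4|b(V_k)|^2\le Ch^2(h+t_1)^2(1+|V_k|)^4$, and $\mathrm E^*|X|\le C(1+|V_k|)$. On a good round, $|V_{k+1}|\le|X|+\varepsilon h^2(1+|V_k|)^3$. For small $\varepsilon$ and $t_1$, (6.14) thus bounds the conditional mean of $|V_{k+1}|^2\mathbf 1[\mathcal G_{k+1}]$ by
$$|V_k|^2+h^2(C_1-c_1|V_k|^4).$$

By Jensen's inequality, $\chi_k=\mathrm E^*(|V_k|^2\mathbf 1[\mathcal G_k])$ satisfies
$$\chi_{k+1}\le\chi_k+h^2(C_1-c_1\chi_k^2).$$
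Put $C_2=(2C_1/c_1)^{1/2}$. While $\chi_k\ge C_2$, we have $1/\chi_{k+1}\ge1/\chi_k+c_1h^2/2$. Once $\chi_k\le C_1+C_2$, it stays below that level. Hence

$$\chi_k\le C\{1+1/(kh^2)\}.\tag{6.17}$$

Together with (6.16), this proves (i).

*Proof of (ii).* We prove a slightly more general statement. If $k_0\le r^\eta$ and $V_{k_0}\Rightarrow V(0)$, then $V_{k_0+\lfloor t/h^2\rfloor}$ converges as a process to the solution of (4.3).

Fix $L>0$. Stop after the first round that is not good, or at the first $k\ge k_0$ with $|V_k|>L$. Replace all later $\xi_j$ by independent $N(0,\sigma_*^2M^{-1})$ vectors. Before the stop, $z(\theta^{(k)})\to0$ uniformly. So the remainders $\iota_j$ tend to zero uniformly, and the conditional covariances of the $\xi_j$ converge uniformly.

The fourth moments are bounded. The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) therefore gives
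$$h\sum_{k_0<j\le k_0+t/h^2}\xi_j\Rightarrow\sigma_*M^{-1/2}W(t).$$
This holds conditionally on the first $k_0$ rounds, so $W$ is independent of $V(0)$.

Modify $b$ outside the ball of radius $L$ to make it globally Lipschitz. By Gronwall's inequality, the solution $v(\cdot)$ of
$$v(t)=g(t)-\int_0^tb(v(t'))\,dt'$$
depends continuously on $g$ in the uniform norm on bounded intervals. Up to the stop, (6.15) is this equation with $g(t)=V_{k_0}+h\sum\xi_j+o(1)$. The diffusion does not explode, by (6.14). Letting $L\to\infty$ proves the general statement, and (6.16) gives (ii).

*Proof of (iii).* We use the following known result. A diffusion with smooth drift $-b$, constant nondegenerate noise and $\langle v,b(v)\rangle\ge c|v|^2-C$ has a unique invariant law $\Pi$, and

$$\Big|\mathrm E_vg(V(t))-\int g\,d\Pi\Big|\le C(1+|v|^2)e^{-ct}\quad\text{for all measurable }|g|\le1.\tag{6.18}$$

See Meyn and Tweedie (1993, Theorem 6.1) and Mattingly, *et al.* (2002, Section 4). It applies here by (6.14).

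Fix $t$ and take $k_0=k-\lfloor t/h^2\rfloor$, so that $k_0h^2\to\infty$. By (6.17), $V_{k_0}$ is tight. The second moments of its subsequential limits are bounded by a constant that does not depend on $t$. For continuous $|g|\le1$, the process convergence and (6.18) give
$$\limsup_n\Big|\mathrm E^*g(V_k)-\int g\,d\Pi\Big|\le Ce^{-ct}.$$
Letting $t\to\infty$ shows that $V_k\Rightarrow\Pi$. Since $b$ is odd, uniqueness makes $\Pi$ symmetric. Now (6.16) yields (4.4).

The transition laws are absolutely continuous by Girsanov's theorem, and hence so is $\Pi$. Let $\mathcal A$ be the generator of (4.3), and let $\psi(v)=\exp(c_0|v|^4)$. For small $c_0>0$, (6.14) gives
$$\mathcal A\psi=\psi\big\{-4c_0|v|^2\langle v,b(v)\rangle+8\sigma_*^2c_0^2|v|^6+O(|v|^2)\big\}\le C-\psi.$$
Itô's formula, with localization, gives $\sup_t\mathrm E_0\psi(V(t))<\infty$. By (6.18) and Fatou's lemma, $\int\psi\,d\Pi<\infty$. A nonzero linear combination of the coordinates is therefore nondegenerate and has lighter tails than any nondegenerate normal law.

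*Proof of (iv).* If $K=0$, then
$$\mathcal Ag=\frac{\sigma_*^2}2\,e^{2U/\sigma_*^2}\operatorname{div}\big(e^{-2U/\sigma_*^2}M^{-1}\nabla g\big).$$
Thus (4.3) is a nonexplosive Langevin diffusion, reversible with respect to $e^{-2U/\sigma_*^2}dv$. This measure is finite because $U_4(v)\ge c|v|^4$. □

### 6.5 Proof of Theorem 3

Apply the matrix Cauchy–Schwarz inequality to $\alpha^{1/2}f'$ and $\alpha^{-1/2}f'$, as in Theorem 5.1 of Smithson, Li and Peng (2024). It gives $M^{-1}\le\Sigma$, and the two comparisons follow. For $N(0,\sigma^2)$ errors, $\mu_1^2=2\sigma^2/\pi$ and $\mu_3=2\sigma^2\mu_1$, which gives the stated constants.

If $\epsilon$ has a symmetric log-concave density, then $\bar G(t)=\mathrm P(|\epsilon|>t)$ is log-concave on $[0,\infty)$ and $\bar G(0)=1$. Hence $\bar G(s+t)\le\bar G(s)\bar G(t)$. Multiply by $s$ and integrate over $s,t>0$. This gives $\mu_3/6\le\mu_1\mu_2/2$, so $\mu_3/(4\mu_1\mu_2)\le3/4$. □
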